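\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Tn}{\mathcal{T}_n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hs}[1]{\lVert #1\rVert_2}

\title{Sharp Eigenvalue Sums and Rigidity for the\\
Two-Factor Recht--R\'e Problem in Every Dimension}
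\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two steps of sampling without replacement lead to the matrix
\(\Q=\sum_{i\ne j}B_iB_j\), where \(B_1,\dots,B_n\) are positive
semidefinite \(d\times d\) matrices with \(\sum_iB_i\preceq I\).
Lai and Lim bounded its smallest eigenvalue below by \(-(n-1)/(4n)\).
Zhao showed that this value occurs precisely when \(d\ge n\), and left
the optimum in smaller dimensions open.
We determine the exact minimum of the sum of the \(k\) smallest eigenvalues
of \(\Q\), for all \(n\), \(d\) and \(k\).
It is \(-\frac d4g_n(k/d)\), where \(g_n(t)\) equals \(t(1-t)\) on an
explicit closed set and is affine on each complementary interval.
There are infinitely many such intervals when \(n\ge4\).
For \(k=1\) the minimum is \(-(r-1)/(4r)\) with \(r=\min\{n,d\}\), which
answers Zhao's question.
We also classify all minimizers in terms of tight fusion frames, and prove
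a stability estimate with optimal exponent for Zhao's rigidity theorem.
\end{abstract}

\section{Introduction}

On a convex quadratic finite sum with a common minimizer, a short gradient
step on one summand acts on the error through a positive semidefinite
matrix \(B_i\). If two indices are drawn without replacement, the mean
effect of the two steps is a multiple of
\[
 \Q(B)=\sum_{i\ne j}B_iB_j .
\]
A negative eigenvalue of \(\Q(B)\) marks a direction in which the mean error
changes sign. We ask how strong this effect can be on \(k\) directions at
once in a space of given dimension \(d\).

Recht and R\'e \cite{RR} proposed a noncommutative arithmetic--geometric
mean inequality for sums of this kind. Lai and Lim \cite{LL} showed that it
fails for five factors. For two factors they proved that
\(\sum_iB_i\preceq I\) implies
\[
 \Q(B)\succeq-c_nI,\qquad c_n:=\frac{n-1}{4n},
\]
and they conjectured that \(c_n\) cannot be lowered.
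Zhao \cite{Zhao} proved the conjecture by a construction in dimension \(n\),
and showed that every extremizer contains this construction as a direct
summand. That paper is the closest earlier work. It ends by asking for the
optimum when \(d<n\), and for a quantitative form of the rigidity theorem.
Other recent work around the Recht--R\'e inequality concerns averages of
norms \cite{Liu} or comparisons of shuffling schemes \cite{Peng}.

Our main result is an exact formula. If \(\lambda_1\le\dots\le\lambda_d\)
are the eigenvalues of \(\Q(B)\), then
\[
 \min_B\,(\lambda_1+\dots+\lambda_k)=-\frac d4\,g_n\!\left(\frac kd\right)
 \qquad(1\le k\le d).
\]
The function \(g_n\) equals \(t(1-t)\) wherever \(t(1-t)\ge1/n\).
Elsewhere its graph is a polygon inscribed in that parabola and symmetric
about \(1/2\). The vertices in \([0,1/2]\) lie over the terms of the sequence
\[
 0,\quad\frac1n,\quad\frac1{n-1},\quad\frac{n-1}{n^2-2n},\quad
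 \frac{n-2}{n^2-3n+1},\quad\dots,
\]
which stops if it reaches \(1/2\).
The sharp lower endpoint of \cite{LL,Zhao} is the case \(k=1\), \(d\ge n\).
Our second result lists all minimizers for every \(n\), \(d\) and \(k\).

Several ingredients come from the theory of sums of projections.
Kruglyak, Rabanovich and Samo\u{\i}lenko \cite{KRS1,KRS2} found all scalars
\(x\) for which \(xI\) is a sum of \(n\) orthogonal projections.
Such decompositions are also called tight fusion frames.
The reciprocals of their nonzero scalars are the nonzero points where
\(g_n\) meets the parabola. We use their two reflections, known in frame
theory as the Naimark and spatial complements \cite{CFMWZ,BLR}, and the
spectral tetris construction of \cite{CFMWZ}.
Splitting a minimizer along the eigenspaces of a Lagrange multiplier is a
standard device for frame potentials \cite{BF,CF,MRS}.
Our extremizers apply Zhao's compression by \(1/\sqrt2\) to a subspace
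instead of a line. The main new step is the lower bound. It must cover
matrices \(B_i\) of arbitrary ranks and spectra, to which the results on
projections do not directly apply.

\section{The extremal problem in a fixed dimension}
\label{sec:problem}

Matrices are real and projections are orthogonal; the zero projection is
allowed. We write \(\norm{\cdot}\) for the Euclidean and operator norms,
\(\hs{\cdot}\) for the Frobenius norm, and \(A_+\) for the positive part of
a symmetric matrix. Fix \(n\ge2\). A family \(B_1,\dots,B_n\) on \(\R^d\) is
\emph{feasible} if
\[
 B_i\succeq0,\qquad S:=\sum_iB_i\preceq I .
\]
Let \(\lambda_1\le\dots\le\lambda_d\) be the eigenvalues of
\(\Q=\Q(B)=S^2-\sum_iB_i^2\). By Ky Fan's principle,
\begin{equation}
 \sigma_k(B):=\lambda_1+\dots+\lambda_k
 =\min\{\tr(P\Q):P\text{ a projection of rank }k\}.
 \label{eq:kyfan}
\end{equation}

Define integer pairs and their ratios \(t_j=k_j/d_j\) by
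\begin{equation}
 (k_0,d_0)=(0,1),\quad(k_1,d_1)=(1,n),\quad
 (k_{j+2},d_{j+2})=\bigl(d_j-k_j,\ n(d_j-k_j)-d_j\bigr),
 \label{eq:recursion}
\end{equation}
stopping if \(t_j=1/2\). The ratios are \(0,1/2\) for \(n=2\), and
\(0,1/3,1/2\) for \(n=3\). For \(n\ge4\) we have
\begin{equation}
 \frac1{t_{j+2}}=n-\frac1{1-t_j}.
 \label{eq:ratio}
\end{equation}
This makes \(t_{j+2}\) a strictly increasing function of \(t_j\in[0,1/2]\).
Its only fixed point there is the root \(t_*\) of \(t(1-t)=1/n\).
Since \(0=t_0<t_1<t_2\), the sequence increases strictly to \(t_*\).
For every \(n\), consecutive pairs satisfy
\begin{equation}
 k_{j+1}d_j-k_jd_{j+1}=1,
 \label{eq:det}
\end{equation}
because this holds for \(j=0,1\) and the linear map in
\eqref{eq:recursion} has determinant one.

Consider the closed set
\[
 \Tn=\{t_j\}_j\cup\{1-t_j\}_j\cup\{t\in[0,1]:t(1-t)\ge1/n\}.
\]
A \emph{gap} is a component of \([0,1]\setminus\Tn\).
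Let \(g_n\) be the continuous function on \([0,1]\) that equals \(t(1-t)\)
on \(\Tn\) and is affine on every gap. Thus
\begin{equation}
 g_n(t)=(1-\alpha-\beta)t+\alpha\beta
 \qquad\text{on a gap }(\alpha,\beta).
 \label{eq:chord}
\end{equation}
The function \(g_n\) is concave, and \(g_n(t)=g_n(1-t)\).

\begin{theorem}[Sharp eigenvalue sums]
\label{thm:main}
For all \(n\ge2\) and \(1\le k\le d\), the minimum over feasible families
on \(\R^d\) is
\begin{equation}
 \min_B\sigma_k(B)=-\frac d4\,g_n\!\left(\frac kd\right).
 \label{eq:main}
\end{equation}
In particular, \(\sigma_k(B)\ge-k(d-k)/(4d)\), and this last value is
attained exactly when \(k/d\in\Tn\).
\end{theorem}

The lower bound is proved in Sections~\ref{sec:trace} and~\ref{sec:bound},
and attainment in Section~\ref{sec:construction}.
Formula \eqref{eq:main} then holds for complex Hermitian families too, since
viewing \(\mathbb C^d\) as \(\R^{2d}\) doubles every multiplicity.

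\section{A trace inequality for resolutions of the identity}
\label{sec:trace}

We start with a one-sided version of the gaps found in \cite{KRS1}.
The proof uses the two reflections of that paper.

\begin{lemma}[Rank gap]
\label{lem:gap}
Let \(t_j<t_{j+1}\) be consecutive ratios. If projections
\(\Pi_1,\dots,\Pi_n\) on \(\R^\ell\) satisfy \(t_j\sum_i\Pi_i\prec I\), then
\(t_{j+1}\sum_i\rank\Pi_i\le\ell\).
\end{lemma}
\begin{proof}
Put \(\Sigma=\sum_i(I-\Pi_i)\) and \(m=\tr\Sigma\), so that
\(\sum_i\rank\Pi_i=n\ell-m\).
For \(j=0\) the claim is \(m\ge0\).
For \(j=1\) the hypothesis says \(\Sigma\succ0\). This gives
\(m=\sum_i\rank(I-\Pi_i)\ge\ell\), as required.

Assume the lemma for \(j\) in all dimensions, and suppose
\(t_{j+2}\sum_i\Pi_i\prec I\). By \eqref{eq:ratio},
\((1-t_j)\Sigma\succ I\); in particular \(m>\ell\).
Write \(I-\Pi_i=\Gamma_i\Gamma_i^T\), where \(\Gamma_i\) has \(m_i\)
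orthonormal columns, and let
\(\Gamma=(\Gamma_1\ \cdots\ \Gamma_n)\in\R^{\ell\times m}\).
The matrix \(I_m-\Gamma^T\Sigma^{-1}\Gamma\) is a projection of rank
\(m-\ell\). Write it as \(VV^T\) with \(V^TV=I_{m-\ell}\), and split \(V\)
into blocks \(V_i\) of \(m_i\) rows. Then
\[
 V_iV_i^T=I-\Gamma_i^T\Sigma^{-1}\Gamma_i\succeq t'I
 \qquad\text{for all \(i\) and some }t'>t_j .
\]
Hence the projection \(\Pi_i'\) onto the range of \(V_i^TV_i\) has rank
\(m_i\), and \(t'\sum_i\Pi_i'\preceq\sum_iV_i^TV_i=I\).
The induction hypothesis gives \(t_{j+1}m\le m-\ell\). Therefore
\[
 n\ell-m\le\Bigl(n-\frac1{1-t_{j+1}}\Bigr)\ell=\frac\ell{t_{j+3}}.\qedhere
\]
\end{proof}

Call a pair \((\alpha,\beta)\) \emph{admissible} if either
\(0<\alpha=\beta\le1/2\), or \((\alpha,\beta)=(t_j,t_{j+1})\) with
\(j\ge1\). We always put \(\delta=\beta-\alpha\). Then
\begin{equation}
 0\le3\delta\le\beta\le\tfrac12 .
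 \label{eq:admissible}
\end{equation}
Indeed, in the second case \eqref{eq:det} gives
\(\beta/\delta=k_{j+1}d_j\), and \(d_j\ge3\) because \(0<t_j<1/2\).

Fix an admissible pair. For \(s\ge0\) define
\begin{equation}
 \psi(s)=\min_{0\le e\le1}\bigl[2\beta s(1-e)+\alpha\beta e^2\bigr],
 \qquad\phi(s)=s^2+\psi(s).
 \label{eq:psi}
\end{equation}
Both functions are nondecreasing and vanish at zero.
The minimum is taken at \(e=\min\{s/\alpha,1\}\), so
\begin{equation}
 \phi(s)-(\alpha+\beta)s=
 \begin{cases}\delta s(\alpha-s)/\alpha,&s\le\alpha,\\
 (s-\alpha)(s-\beta),&s\ge\alpha,\end{cases}
 \qquad
 \frac{\phi'(s)}2=
 \begin{cases}\beta-\delta s/\alpha,&s\le\alpha,\\ s,&s\ge\alpha.\end{cases}
 \label{eq:phi}
\end{equation}
In particular \(\phi\) is continuously differentiable.
The quantity \(\tr\psi(A)\) will serve as a continuous substitute for
\(\alpha\beta\rank A\).

We use two standard facts. For nondecreasing \(f\), the relation
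\(A\preceq A'\) implies \(\tr f(A)\le\tr f(A')\), by Weyl's monotonicity
principle. If \(f(0)=0\), then \(\tr f(L^TL)=\tr f(LL^T)\) for every
rectangular \(L\).

\begin{lemma}[The gap for arbitrary spectra]
\label{lem:phi}
If \(A_1,\dots,A_n\succeq0\), \(\sum_iA_i\succeq N\) and
\(0\preceq N\preceq I\), then
\[
 \sum_i\tr\phi(A_i)\ge\tr(2\beta N-\delta I)_+ .
\]
\end{lemma}
\begin{proof}
For \(A\succeq0\) and \(\norm L\le1\), the two facts give
\[
 \tr\phi(L^TAL)=\tr\phi(A^{1/2}LL^TA^{1/2})\le\tr\phi(A).
\]
We may therefore compress all matrices to the spectral subspace on which
\(2\beta N-\delta I\) is positive, and so assume \(N\succ0\) and
\(2\beta N\succ\delta I\).
Using the contraction \(L=(\sum_iA_i)^{-1/2}N^{1/2}\), we may also assume
\(\sum_iA_i=N\). With \(\ell\) denoting the dimension, we must show
\begin{equation}
 \sum_i\tr\phi(A_i)-(\alpha+\beta)\tr N\ge\delta(\tr N-\ell).
 \label{eq:goal}
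\end{equation}

Write \(A_i=V_i^TV_i\) with square \(V_i\). Since \(N\succ0\), the
constraint \(\sum_iV_i^TV_i=N\) is regular and defines a compact manifold.
It suffices to prove \eqref{eq:goal} at a minimizer of its left side on
this manifold. At a minimizer there is a symmetric Lagrange multiplier
\(\Lambda\) with \(V_i\phi'(A_i)=V_i\Lambda\) for all \(i\).
Thus \(A_i\Lambda=A_i\phi'(A_i)\) is symmetric, so \(\Lambda\) commutes with
every \(A_i\) and with \(N\).
Both sides of \eqref{eq:goal} are additive over the eigenspaces of
\(\Lambda\), so we restrict to one of them.
Now \(\phi'\) takes the same value at all nonzero eigenvalues of all the
\(A_i\).

If none of these eigenvalues lies in \((\alpha,\beta)\), the left side of
\eqref{eq:goal} is nonnegative by \eqref{eq:phi}, while the right side is
nonpositive.
Otherwise one eigenvalue is \(\beta-p\delta\), with \(\delta>0\) and
\(0<p<1\). By \eqref{eq:phi}, the only other possible nonzero eigenvalue is
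\(p\alpha\). Let \(m_1\) and \(m_2\) be the total multiplicities of
\(p\alpha\) and \(\beta-p\delta\), so that
\[
 \tr N=\beta m_2+p(\alpha m_1-\delta m_2).
\]
The spectral projections \(\Pi_i\) of \(A_i\) for \(\beta-p\delta\) satisfy
\((\beta-p\delta)\sum_i\Pi_i\preceq N\preceq I\).
As \(\beta-p\delta>\alpha\), Lemma~\ref{lem:gap} gives
\(\beta m_2\le\ell\). By \eqref{eq:phi}, the left side of \eqref{eq:goal}
equals
\[
 \delta p(1-p)(\alpha m_1-\delta m_2)
 =\delta(1-p)(\tr N-\beta m_2)
 \ge\delta(1-p)(\tr N-\ell)\ge\delta(\tr N-\ell).\qedhere
\]
\end{proof}

A \emph{resolution of the identity} is a family \(E_1,\dots,E_n\succeq0\)
with sum \(I\). Its \emph{defect} is
\[
 \Delta=I-\sum_iE_i^2=\sum_i(E_i-E_i^2).
\]
We have \(0\preceq\Delta\preceq I\). The defect vanishes exactly when the
\(E_i\) are projections, which are then mutually orthogonal.

\begin{proposition}[Trace inequality with a defect term]
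\label{prop:trace}
Let \(E_1,\dots,E_n\) be a resolution of the identity on \(\R^d\).
Let \(F,G\in\R^{d\times\ell}\) be such that \(N=F^TG\) is symmetric and
\(0\preceq N\preceq I\). For every admissible pair,
\[
 \sum_i\hs{F^TE_iG}^2
 +\beta\tr\bigl[\Delta(FF^T+GG^T-\alpha I)\bigr]+\alpha\beta d
 \ge\tr(2\beta N-\delta I)_+ .
\]
\end{proposition}
\begin{proof}
Let \(K_i\) be the symmetric part of \(F^TE_iG\), and put \(A_i=(K_i)_+\).
Then \(\sum_iA_i\succeq N\) and \(\tr A_i^2\le\hs{F^TE_iG}^2\).
With \(H=(F+G)/2\),
\[
 H^TE_iH-K_i=\tfrac14(F-G)^TE_i(F-G)\succeq0 .
\]
The two standard facts, applied to \(s\mapsto\psi(\max\{s,0\})\), give
\(\tr\psi(A_i)\le\tr\psi(M_i)\), where \(M_i=E_i^{1/2}HH^TE_i^{1/2}\).

Work in an orthonormal eigenbasis of \(M_i\), and use the diagonal entries
of \(E_i\) as values of \(e\) in \eqref{eq:psi}. Their squares sum to at
most \(\tr E_i^2\), so
\[
 \tr\psi(M_i)\le2\beta\tr[M_i(I-E_i)]+\alpha\beta\tr E_i^2 .
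\]
Summing over \(i\), we obtain
\[
 \sum_i\tr\phi(A_i)\le\sum_i\hs{F^TE_iG}^2
 +2\beta\tr(\Delta HH^T)+\alpha\beta(d-\tr\Delta).
\]
Now use \(2HH^T\preceq FF^T+GG^T\) and Lemma~\ref{lem:phi}.
\end{proof}

\section{A proof of the lower bound for every eigenvalue sum}
\label{sec:bound}

The defect term will be bounded by means of the function
\[
 \eta(s)=(1-s)\max\{7/8,\,2s\}\qquad(0\le s\le1).
\]
Treating \(s\le1/2\) and \(s\ge1/2\) separately shows that
\begin{equation}
 \tfrac9{16}(1-s^2)\le\eta(s),\qquad2s(1-s)\le\eta(s).
 \label{eq:eta}
\end{equation}

\begin{lemma}[A scalar inequality]
\label{lem:scalar}
For every admissible pair and \(0\le s\le1\),
\[
 s^2-(2\beta s-\delta)_++\delta\eta(s)\le1-\alpha-\beta .
\]
Equality holds only if \(s=1\), or if \(s=0\) and \(\alpha=\beta=1/2\).
\end{lemma}
\begin{proof}
If \(2\beta s\ge\delta\), the right side minus the left side is
\[
 (1-s)\bigl[(1-2\beta)+s-\delta\max\{7/8,2s\}\bigr].
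\]
Here \(s\ge\delta\) and \(\delta\le1/6\) by \eqref{eq:admissible}.
So the bracket is nonnegative, and it vanishes only if \(s=\delta=0\) and
\(\beta=1/2\).
If \(2\beta s<\delta\), then \(\delta>0\), \(s<1/6\) and
\(s-\delta\le(1-2\beta)s\). The left side is then strictly less than
\[
 s^2+\delta(1-s)=\delta+s(s-\delta)\le\delta+1-2\beta=1-\alpha-\beta.\qedhere
\]
\end{proof}

\begin{proposition}[Supporting inequalities]
\label{prop:support}
Let \(B\) be feasible on \(\R^d\), and let \(P\) be a projection of rank
\(k\), with \(0<k<d\). For both \(\ell=k\) and \(\ell=d-k\), and for every
admissible pair,
\begin{align}
 -4\tr(P\Q)&\le(1-1/n)\,\ell,\label{eq:first}\\
 -4\tr(P\Q)&\le(1-\alpha-\beta)\ell+\alpha\beta d.\label{eq:second}
\end{align}
\end{proposition}
\begin{proof}
Every \(B_i\) vanishes on \(\ker S\). Define \(E_i=S^{-1/2}B_iS^{-1/2}\) on
\(\ran S\). On \(\ker S\), let \(E_1=I\) and let the other \(E_i\) vanish.
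This is a resolution of the identity with \(B_i=S^{1/2}E_iS^{1/2}\).
Let \(\Delta\) be its defect.

For each of the two values of \(\ell\) we shall construct
\(F,G\in\R^{d\times\ell}\), a matrix \(W\succeq0\) and a number
\(\rho\ge0\), none of which depends on \((\alpha,\beta)\).
The matrix \(N=F^TG\) will be symmetric with \(0\preceq N\preceq I\), and
\begin{equation}
 -4\tr(P\Q)=\hs N^2-\sum_i\hs{F^TE_iG}^2-\tr(\Delta W)-\rho .
 \label{eq:identity}
\end{equation}
For each admissible pair we shall then find a symmetric \(X\) with
\begin{align}
 -4\tr(P\Q)&\le\alpha\beta d+\tr\bigl[N^2-(2\beta N-\delta I)_+\bigr]
   +\tr(\Delta X)-\rho,\label{eq:withX}\\
 \tr(\Delta X)&\le\delta\tr\eta(N).\label{eq:Xbound}
\end{align}
These statements suffice. The \(n\) matrices \(F^TE_iG\) sum to \(N\), so
their squared norms sum to at least \(\hs N^2/n\). Together with
\(\hs N^2\le\ell\) and \eqref{eq:identity}, this gives \eqref{eq:first}.
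Inequality \eqref{eq:second} follows from \eqref{eq:withX},
\eqref{eq:Xbound} and Lemma~\ref{lem:scalar}, applied to the eigenvalues of
\(N\).

\medskip\noindent\emph{Case I: \(\ell=k\).}
Write \(P=JJ^T\) with \(J^TJ=I_\ell\), and put
\[
 F=\sqrt2\,S^{1/2}J,\qquad R=\sqrt2\,(I-S)^{1/2}.
\]
Take a polar decomposition \(RF=ON\), with \(O^TO=I_\ell\) and
\(N\succeq0\), and set \(G=RO\). Then \(F^TG=N\), and
\begin{equation}
 N^2=4J^T(S-S^2)J=I-J^T(I-2S)^2J,\qquad
 FF^T+GG^T\preceq2S+R^2=2I .
 \label{eq:caseI}
\end{equation}
In particular \(N\preceq I\). Since \(S=I-R^2/2\),
\[
 -\Q=S^{1/2}\Bigl(\sum_iE_iSE_i-S\Bigr)S^{1/2}
 =\tfrac12S^{1/2}\Bigl(R^2-\sum_iE_iR^2E_i-2\Delta\Bigr)S^{1/2}.
\]
Thus \(-4\tr(P\Q)=\hs{RF}^2-\sum_i\hs{RE_iF}^2-2\tr(\Delta FF^T)\).
This is \eqref{eq:identity} with
\[
 W=2FF^T,\qquad\rho=\sum_i\hs{(I-OO^T)RE_iF}^2 .
\]
Proposition~\ref{prop:trace}, applied to \(\sqrt{2/\beta}\,F\) and
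\(\sqrt{\beta/2}\,G\), gives \eqref{eq:withX} with
\[
 X=\tfrac12\beta^2GG^T-\alpha\beta I .
\]

Let \(w_1,\dots,w_\ell\in[0,1]\) be the eigenvalues of \(G^TG/2\).
As \(0\preceq\Delta\preceq I\), we have
\(\tr(\Delta X)\le\tr X_+=\beta\sum_r(\beta w_r-\alpha)_+\).
For \(w\in[0,1]\), \eqref{eq:admissible} gives
\[
 \beta w-\alpha=\delta-\beta(1-w)\le\delta(3w-2)\le\tfrac98\delta(2w-1)^2 .
\]
The last step uses \(\frac98(2w-1)^2-(3w-2)=\frac92(w-\frac56)^2\).
By \eqref{eq:caseI},
\(N^2=G^TFF^TG\preceq2G^TG-(G^TG)^2\). Since \(\beta\le1/2\), we conclude
\[
 \tr(\Delta X)\le\tfrac9{16}\delta\tr\bigl[(I-G^TG)^2\bigr]
 \le\tfrac9{16}\delta\tr(I-N^2).
\]
By \eqref{eq:eta}, this proves \eqref{eq:Xbound}.

\medskip\noindent\emph{Case II: \(\ell=d-k\).}
Write \(I-P=JJ^T\) with \(J^TJ=I_\ell\), and put \(F=G=S^{1/2}J\).
Then \(N=J^TSJ\) lies between \(0\) and \(I\). Define
\[
 Z=FF^T,\qquad Y=S^{1/2}PS^{1/2}=S-Z,\qquad T=2Y+Z .
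\]
On symmetric matrices consider the symmetric bilinear form
\[
 b(U,U')=\tr(UU')-\sum_i\tr(UE_iU'E_i).
\]
We have \(4\tr(P\Q)=4b(Y,Y+Z)=b(T,T)-b(Z,Z)\). Moreover,
\[
 b(Z,Z)=\hs N^2-\sum_i\hs{F^TE_iF}^2,\qquad
 b(T,T)=\tr(\Delta T^2)+\tfrac12\sum_i\hs{TE_i-E_iT}^2 .
\]
This proves \eqref{eq:identity} with \(W=T^2\) and
\(\rho=\frac12\sum_i\hs{TE_i-E_iT}^2\).
Proposition~\ref{prop:trace} gives \eqref{eq:withX} with
\[
 X=2\beta Z-\alpha\beta I-T^2 .
\]

We claim that \(X\preceq2\delta(Z-Z^2)\).
Let \(u\) be a unit vector and put \(y=\norm{Tu}\).
Since \(Z\preceq T\), we have \(\ip u{Zu}\le y\).
Also \(I+Z=T+(I-2Y)\) and \(\norm{I-2Y}\le1\).
Hence \(\norm{(I+Z)u}\le y+1\), that is, \(\ip u{(2Z+Z^2)u}\le y^2+2y\).
Using \(\beta\ge3\delta\), we find
\begin{align*}
 \ip u{[2\beta Z-2\delta(Z-Z^2)]u}
 &=(2\beta-6\delta)\ip u{Zu}+2\delta\ip u{(2Z+Z^2)u}\\
 &\le2\alpha y+2\delta y^2
 \le\alpha\beta+(\alpha/\beta+2\delta)y^2 .
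\end{align*}
Here \(\alpha/\beta+2\delta=1-\delta/\beta+2\delta\le1\) and
\(y^2=\ip u{T^2u}\), which proves the claim.
As \(Z-Z^2\succeq0\) and \(0\preceq\Delta\preceq I\),
\[
 \tr(\Delta X)\le2\delta\tr(Z-Z^2)=2\delta\tr(N-N^2).
\]
Again \eqref{eq:eta} gives \eqref{eq:Xbound}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
For \(k=d\), we have \(\tr\Q=\sum_{i\ne j}\tr(B_iB_j)\ge0\).
Otherwise put \(\ell=\min\{k,d-k\}\) and \(t=\ell/d\), so that
\(g_n(k/d)=g_n(t)\).
If \(t<1/n\), use \eqref{eq:first}.
If \(t\in\Tn\), use \eqref{eq:second} with \(\alpha=\beta=t\).
In the remaining case \(t\) lies in a gap \((t_j,t_{j+1})\) with \(j\ge1\),
and we use \eqref{eq:second} with its endpoints.
In each case the right side equals \(d\,g_n(t)\), by \eqref{eq:chord} and
the definition of \(g_n\). Now apply \eqref{eq:kyfan}.
\end{proof}

\section{An equality construction for every dimension}
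\label{sec:construction}

A \emph{balanced system of ratio \(t\)} on \(\R^d\) consists of projections
\(E_1,\dots,E_n\) with sum \(I\), and a projection \(P\), such that
\[
 E_iPE_i=tE_i\qquad(1\le i\le n).
\]
Taking traces shows that \(\rank P=td\). The associated \emph{balanced
family} is
\[
 B_i=CE_iC,\qquad C=(I-P/2)^{1/2}.
\]
For \(d=n\), \(E_i=e_ie_i^T\), and \(P\) the projection onto the constant
vectors, this is Zhao's family \cite{Zhao}. We denote it by \(B^\star\).

\begin{proposition}[Spectrum of a balanced family]
\label{prop:balanced}
A balanced family of ratio \(t\) is feasible, and
\[
 B_i^2=\Bigl(1-\frac t2\Bigr)B_i,\qquad
 \Q=\frac t2(I-P)-\frac{1-t}4P,\qquad
 \tr(P\Q)=-\frac d4\,t(1-t).
\]
\end{proposition}
\begin{proof}
The sum of the family is \(S=I-P/2\), and
\(B_i^2=CE_i(I-P/2)E_iC=(1-t/2)B_i\).
Thus \(\Q=S^2-(1-t/2)S\). Evaluate this on \(\ker P\) and on \(\ran P\).
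\end{proof}

Call \((k,d)\) \emph{realizable} if \(\R^d\) carries a balanced system with
\(\rank P=k\). For \(k\ge1\) and \(t=k/d\), this is equivalent to the
existence of projections \(\Pi_1,\dots,\Pi_n\) on \(\R^k\) with
\begin{equation}
 t\sum_i\Pi_i=I_k,\qquad\text{and hence}\qquad\sum_i\rank\Pi_i=d .
 \label{eq:frame}
\end{equation}
Indeed, given a system, write \(P=JJ^T\) with \(J^TJ=I_k\), and take
\(\Pi_i=t^{-1}J^TE_iJ\).
Conversely, write \(\Pi_i=\Gamma_i\Gamma_i^T\), where \(\Gamma_i\) has
orthonormal columns, and let \(\Gamma=(\Gamma_1\ \cdots\ \Gamma_n)\).
Then \(P=t\Gamma^T\Gamma\) is a projection whose diagonal blocks are \(tI\).

The next lemma is therefore a real form of the existence results in
\cite{KRS1,KRS2}. We include a proof by the methods of \cite{CFMWZ}.

\begin{lemma}[Existence of balanced systems]
\label{lem:exist}
Every pair \((k_j,d_j)\) is realizable. So is every pair of integers
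\(0<k<d\) with \(nk(d-k)\ge d^2\).
\end{lemma}
\begin{proof}
Suppose \((k,d)\) is realizable. Replacing \(P\) by \(I-P\) realizes
\((d-k,d)\). If \(nk>d\), replacing each \(\Pi_i\) by \(I-\Pi_i\) in
\eqref{eq:frame} realizes \((k,nk-d)\).
The recursion \eqref{eq:recursion} is the composition of these operations.
Since \((0,1)\) and \((1,n)\) are realizable, the first claim follows.

The hypothesis of the second claim forces \(n\ge4\).
We use induction on \(d\), and may assume \(k\le d/2\).
Suppose first that \(d>(n-2)k\). Then \(d'=nk-d<d\).
The hypothesis can be written as \(dd'\ge nk^2\), which is symmetric in
\(d\) and \(d'\). Hence \(nk(d'-k)\ge d'^2\), and in particular \(d'>k\).
By induction \((k,d')\) is realizable, and then so is \((k,nk-d')=(k,d)\).

It remains to treat \(x=d/k\in[2,n-2]\).
Let \(f_r\) be the fractional part of \(rx\), so that \(f_0=f_k=0\).
Let \(e_1,\dots,e_k\) be the standard basis, put \(e_0=0\), and consider
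the unit vectors
\[
 \sqrt{f_r/2}\;e_r\pm\sqrt{1-f_r/2}\;e_{r+1}\qquad(0\le r<k).
\]
Those with a given sign and a given parity of \(r\) are orthonormal.
We obtain four projections whose sum is diagonal, with \(r\)th entry
\(2+f_r-f_{r-1}\). Subtracting this entry from \(x\) leaves
\(\lfloor rx\rfloor-\lfloor(r-1)x\rfloor-2\), an integer in \([0,n-4]\).
So \(n-4\) diagonal projections complete the sum to \(xI_k\).
\end{proof}

\begin{proof}[Completion of Theorem~\ref{thm:main}]
If \(nk(d-k)\ge d^2\), Lemma~\ref{lem:exist} and
Proposition~\ref{prop:balanced} give a family that attains the bound.
Otherwise, suppose first that \(k\le d/2\).
Then \(t_j\le k/d\le t_{j+1}\) for some \(j\). By \eqref{eq:det},
\[
 (k,d)=a\,(k_j,d_j)+a'\,(k_{j+1},d_{j+1}),\qquad
 a=k_{j+1}d-kd_{j+1},\quad a'=kd_j-k_jd,
\]
and \(a,a'\) are nonnegative integers.
Take the direct sum of \(a\) balanced families for the first pair and
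\(a'\) for the second. The direct sum \(P\) of their projections has rank
\(k\). Since \(g_n\) is affine on \([t_j,t_{j+1}]\),
\[
 -4\tr(P\Q)=a\,d_j\,g_n(t_j)+a'\,d_{j+1}\,g_n(t_{j+1})=d\,g_n(k/d).
\]
For \(k>d/2\), decompose \((d-k,d)\) in this way and replace \(P\) by
\(I-P\) in each system before forming the family.
This proves \eqref{eq:main}. The last assertion of the theorem holds
because \(g_n(t)<t(1-t)\) on every gap.
\end{proof}

\begin{example}[Four matrices]
For \(n=4\) the ratios are \(t_j=j/(2j+2)\). Since \(t_4=2/5\), the minimum
of \(\lambda_1+\lambda_2\) in dimension five is \(-3/10\).
The direct sum of Zhao's families for two and three matrices gives only
\(-7/24\). In dimension seven, \(2/7\) lies in the gap \((1/4,1/3)\).
The minimum is then \(-17/48\), whereas five matrices reach \(-5/14\).
\end{example}

\section{All equality cases}
\label{sec:rigidity}

Direct sums below are orthogonal and refer to one decomposition of \(\R^d\)
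for all \(n\) matrices.

\begin{theorem}[Rigidity of the eigenvalue sums]
\label{thm:rigidity}
A feasible family attains the minimum in \eqref{eq:main} if and only if it
has the following form.
\begin{enumerate}[(a)]
\item If \(k/d<1/n\), it is the direct sum of \(k\) orthogonally equivalent
copies of \(B^\star\) and an arbitrary feasible family.
\item If \(1/n\le k/d\le1-1/n\) and \(k/d\in\Tn\), it is a balanced family
of ratio \(k/d\).
\item If \(1/n\le k/d\le1-1/n\) and \(k/d\) lies in a gap, it is the direct
sum of two balanced families. Their ratios are the endpoints of the gap,
and their projections \(P\) have total rank \(k\).
\item If \(k/d>1-1/n\), it is the direct sum of a balanced family of ratio
\(1-1/n\) in dimension \(n(d-k)\) and a feasible family with \(B_iB_j=0\)
for all \(i\ne j\).
\end{enumerate}
\end{theorem}
\begin{proof}
Each listed family attains the minimum, by
Proposition~\ref{prop:balanced} and \eqref{eq:chord}. We prove necessity.

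Part (a) follows from \cite[Theorem~5.1]{Zhao}, which states that a
feasible family with \(\lambda_1=-c_n\) has a direct summand orthogonally
equivalent to \(B^\star\). Here the minimum is \(-kc_n\), so
\(\lambda_1=\dots=\lambda_k=-c_n\). This eigenvalue is simple for
\(\Q(B^\star)\), so that theorem can be applied \(k\) times.

If \(k=d\), then \(\tr\Q=0\). This forces \(\tr(B_iB_j)=0\), and hence
\(B_iB_j=0\), for \(i\ne j\).
In the remaining cases let \(P\) attain \eqref{eq:kyfan}, and put
\(\ell=\min\{k,d-k\}\). We use the notation from the proof of
Proposition~\ref{prop:support}, taking Case~I if \(k\le d/2\) and Case~II
otherwise. Put \(P'=JJ^T\), which is \(P\) in Case~I and \(I-P\) in Case~II.

\medskip\noindent\emph{Parts (b) and (c).}
Equality holds in \eqref{eq:second} for the pair chosen in the proof of the
lower bound. Therefore \(\rho=0\), equality holds in \eqref{eq:Xbound}, and
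every eigenvalue of \(N\) gives equality in Lemma~\ref{lem:scalar}.
It follows that \(N=I\), except possibly when \(\alpha=\beta=1/2\).
In that case \(N\) is a projection of some rank \(r\le\ell=d/2\).
Applying \eqref{eq:withX} and \eqref{eq:Xbound} to a pair \((a,a)\) with
\(0<a<1/2\) gives \(d/4\le(1-2a)r+a^2d\), that is, \(r\ge(1+2a)d/4\).
Letting \(a\uparrow1/2\) shows that \(N=I\) here too.

In Case~I, \eqref{eq:caseI} now gives \(SJ=J/2\), and so \(F=O=G=J\).
Then \(X=\frac12\beta^2P-\alpha\beta I\prec0\), because
\(\alpha\ge2\beta/3\).
In Case~II, \(SJ=J\), so \(F=G=J\), \(Z=P'\) and \(TJ=J\).
Then \(T^2\succeq Z\) and \(X\preceq-\alpha\beta I\).
In both cases \(\tr(\Delta X)=\delta\tr\eta(I)=0\) forces \(\Delta=0\).
The \(E_i\) are therefore projections.

Put \(D=\sum_iE_iP'E_i\). Then \(\tr D=\ell\), and \eqref{eq:identity} gives
\begin{equation}
 \hs D^2=\sum_i\hs{J^TE_iJ}^2=(\alpha+\beta)\ell-\alpha\beta d .
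 \label{eq:D}
\end{equation}
Proposition~\ref{prop:trace}, with \(\Delta=0\) and \(F=G\) any isometry,
shows that this is the least value of \(\hs D^2\) as \(P'\) ranges over all
projections of rank \(\ell\).
Differentiating along \(e^{sK}P'e^{-sK}\) gives \(\tr[K(P'D-DP')]=0\) for
every skew-symmetric \(K\). Hence \(D\) commutes with \(P'\).
It also commutes with each \(E_i\).
So on an eigenspace of \(D\) with eigenvalue \(t\), the \(E_i\) and \(P'\)
form a balanced system of ratio \(t\).
By \eqref{eq:frame} and Lemma~\ref{lem:gap}, \(t\notin(\alpha,\beta)\).
But \eqref{eq:D} says that \(\tr[(D-\alpha I)(D-\beta I)]=0\).
Every eigenvalue of \(D\) therefore equals \(\alpha\) or \(\beta\).
In particular \(D\) is invertible.

It remains to show that \(S=I-P/2\).
In Case~I, \(R\) commutes with \(P\), and \(\rho=0\) gives
\(R(I-P)E_iP=0\). Multiply on the right by \(E_i\) and sum to get
\(R(I-P)D=0\). Thus \(S=I\) on \(\ker P\), and we already know that
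\(S=I/2\) on \(\ran P\).
In Case~II, \(\rho=0\) says that \(T\) commutes with every \(E_i\).
From \((T-I)P'=0\) we get \((T-I)D=0\). Hence \(T=I\) and
\(S=(T+Z)/2=I-P/2\).
As \(B_i=S^{1/2}E_iS^{1/2}\), parts (b) and (c) follow.

\medskip\noindent\emph{Part (d), with \(k<d\).}
Equality in \eqref{eq:first} gives \(N=I\), \(F^TE_iG=I/n\),
\(\tr(\Delta T^2)=0\) and \(\rho=0\).
As above, \(F=G=J\), \(TJ=J\) and \(S=(T+P')/2\).
The space \(\ker(T-I)\) contains \(\ran J\) and is invariant under every
\(E_i\). The defect vanishes on it, so the \(E_i\) act there as mutually
orthogonal projections.
Its subspace \(\mathcal K=\bigoplus_i\ran(E_iJ)\) has dimension \(n\ell\),
because \(J^TE_iJ=I/n\). This subspace contains \(\ran J\) and is invariant
under \(E_i\), \(P'\) and \(S\).
On \(\mathcal K\) we have \(E_iP'E_i=E_i/n\) and \(S=I-P/2\).
So the family is balanced of ratio \(1-1/n\) on \(\mathcal K\), and this
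summand accounts for all of \(\tr(P\Q)=-\ell c_n\).
On \(\mathcal K^\perp\) we have \(P=I\), and hence \(\tr\Q=0\).
As before, \(B_iB_j=0\) there for \(i\ne j\).
\end{proof}

\section{Consequences of the exact formula}
\label{sec:consequences}

\begin{corollary}[The lower endpoint in every dimension]
\label{cor:endpoint}
With \(r=\min\{n,d\}\),
\[
 \min_B\lambda_1=-\frac{r-1}{4r}.
\]
If \(2\le d\le n\), every minimizer has exactly \(d\) nonzero matrices, and
these are orthogonally equivalent to Zhao's family for \(d\) matrices.
\end{corollary}
\begin{proof}
For \(d\ge n\), use \(g_n(t)=(1-1/n)t\) on \([0,1/n]\).
For \(d\le n\) it suffices to check that \(1/d\in\Tn\).
The dimensions \(1\), \(n\) and \(n-1\ge2\) give the points \(1-t_0\),
\(t_1\) and \(t_2\). For \(2\le d\le n-2\) we have
\(n(d-1)\ge(d+2)(d-1)\ge d^2\).

If \(2\le d\le n\), Theorem~\ref{thm:rigidity}(b) shows that a minimizer is
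balanced, with \(P=ee^T\) for a unit vector \(e\).
From \(E_iPE_i=E_i/d\), each nonzero \(E_i\) has rank one.
So there are \(d\) of them, and they project onto the vectors of an
orthonormal basis. After a choice of signs, every coordinate of \(e\) in
this basis is \(d^{-1/2}\).
\end{proof}

For \(d<n\), the best constant \(\varepsilon_{n,d}\) in
\(\Q\succeq(-c_n+\varepsilon_{n,d})I\) is therefore \((n-d)/(4nd)\).
Its positivity was obtained by compactness in \cite[Corollary~6.1]{Zhao}.

\begin{corollary}[Single eigenvalues and the negative part]
\label{cor:single}
Every feasible family satisfies \(\lambda_k\ge-(d-k)/(4d)\), and equality
is possible exactly when \(k/d\in\Tn\). Moreover,
\[
 \max_B\tr(-\Q)_+=\frac d4\,g_n\!\left(\frac{\lfloor d/2\rfloor}d\right)
 \le\frac d{16}.
\]
\end{corollary}
\begin{proof}
We have \(k\lambda_k\ge\sigma_k\). Theorem~\ref{thm:main} gives the first
bound and shows that it is strict when \(k/d\notin\Tn\).
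When \(k/d\in\Tn\), the construction in Section~\ref{sec:construction}
yields a balanced family of ratio \(k/d\), which attains it.
Finally, \(\tr(-\Q)_+=\max_{0\le k\le d}(-\sigma_k)\), where \(\sigma_0=0\),
and \(g_n\) is concave and symmetric about \(1/2\).
\end{proof}

\section{A realization by two gradient steps}

Zhao's optimization example extends to balanced families.

\begin{proposition}[Reversal on a subspace]
Let \(B\) be a balanced family of ratio \(t=k/d\in(0,1)\), and put
\(f_i(x)=\frac12x^T(I-B_i)x\). Each \(f_i\) is \(t/2\)-strongly convex and
has a \(1\)-Lipschitz gradient. Take two gradient steps of size one, along a
uniformly random ordered pair of distinct indices. For every starting point
\(x_0\) in the \(k\)-dimensional space \(\ran P\),
\[
 \mathbb E\,x_2=-\frac{1-t}{4n(n-1)}\,x_0 .
\]
No feasible family of update matrices on \(\R^d\) has a mean two-step update
with \(k\) eigenvalues strictly below this factor.
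\end{proposition}
\begin{proof}
By Proposition~\ref{prop:balanced}, the eigenvalues of \(I-B_i\) lie in
\(\{t/2,1\}\). A step on \(f_i\) maps \(x\) to \(B_ix\), so the mean
two-step update is \(\Q/(n(n-1))\).
Apply Proposition~\ref{prop:balanced} and Corollary~\ref{cor:single}.
\end{proof}

\section{Conclusion}

Theorem~\ref{thm:main} gives the least value of
\(\lambda_1+\dots+\lambda_k\) for every number of matrices, every dimension
and every \(k\), and Theorem~\ref{thm:rigidity} describes all minimizers.
The case \(k=1\) settles the fixed-dimension question of \cite{Zhao}.
Appendix~\ref{sec:stability} answers the stability question raised there.

We have not determined the least value of the single eigenvalue
\(\lambda_k\) when \(k/d\) lies in a gap above \(1/n\).
Nor do our arguments cover products of three or more factors.

\section{Disclosure}

This paper, including its proofs, was produced by an AI system.
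The arguments have not been checked by computer or by an independent reader.

\appendix
\section{Stability of the lower endpoint}
\label{sec:stability}

The following proof keeps track of the errors in Zhao's rigidity argument.

\begin{proposition}[Dimension-free stability]
For each \(n\ge2\) there is a constant \(K_n\) with the following property.
If \(d\ge n\) and a feasible family \(B\) on \(\R^d\) has
\(\lambda_1=-c_n+\varepsilon\), then some feasible family \(B'\) on \(\R^d\)
with \(\lambda_1=-c_n\) satisfies
\[
 \max_i\norm{B_i-B_i'}\le K_n\sqrt\varepsilon .
\]
The exponent \(1/2\) cannot be increased.
\end{proposition}
\begin{proof}
Put \(B_0=I-S\), and let \(Vz=(B_0^{1/2}z,\dots,B_n^{1/2}z)\).
This is an isometry, and the coordinate projections \(P_i\) of
\((\R^d)^{n+1}\) satisfy \(V^TP_iV=B_i\).
Define \(X_{jl}=(I-VV^T)(P_j-P_l)V\).
Lemmas~3.2 and~5.2 of \cite{Zhao} give the identity
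\[
 \Q+c_nI=\frac{n-1}n\Bigl(S-\frac12I\Bigr)^2
 +\frac1n\sum_{1\le j<l\le n}X_{jl}^TX_{jl}.
\]
Write \(\approx\) for equality up to an error of norm
\(O(\sqrt\varepsilon)\), with constants depending only on \(n\).
Let \(x\) be a unit eigenvector for \(\lambda_1\), and put \(w_i=B_ix\) for
\(1\le i\le n\). The identity gives \(\sum_lw_l\approx x/2\) and
\(X_{jl}x\approx0\). Applying \(V^TP_i\) to the second relation yields
\(B_i(w_j-w_l)\approx(\delta_{ij}-\delta_{il})w_i\), where \(\delta_{ij}\)
is the Kronecker symbol. Averaging over \(l\), we get
\[
 B_iw_j\approx\gamma_{ij}w_i,\qquad\gamma_{ij}:=\delta_{ij}-\frac1{2n}.
\]
Hence \(\ip{w_i}{w_j}\approx\gamma_{ij}\ip x{w_i}\).
By symmetry in \(i\) and \(j\), the numbers \(\ip x{w_i}\) are approximately
equal. Their sum is approximately \(1/2\), so
\(2n\ip{w_i}{w_j}\approx\gamma_{ij}\).

We have \(B_i^\star=b_ib_i^T\), where the vectors \(b_i=Ce_i\) form a basis
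of \(\R^n\) with Gram matrix \((\gamma_{ij})\).
Define \(L:\R^n\to\R^d\) by \(Lb_j=\sqrt{2n}\,w_j\).
Then \(L^TL\approx I\) and \(B_iL\approx LB_i^\star\).
For \(\varepsilon\) below a threshold depending only on \(n\), the isometry
\(U=L(L^TL)^{-1/2}\) is defined and satisfies \(B_iU\approx UB_i^\star\).
The family
\[
 B_i'=UB_i^\star U^T+(I-UU^T)B_i(I-UU^T)
\]
is feasible, attains \(-c_n\), and satisfies \(B_i'\approx B_i\).
Above the threshold any minimizer \(B'\) will do, since
\(\norm{B_i-B_i'}\le1\).

For optimality, replace \(C^2=I-P/2\) by \(I-(1/2-h)P\) in the definition of
\(B^\star\), where \(0<h<1/2\). The computation in
Proposition~\ref{prop:balanced} gives
\(\lambda_1=-(1-1/n)(1/4-h^2)\), so \(\varepsilon=(1-1/n)h^2\).
The sum \(S\) has eigenvalues \(1/2+h\) and \(1\).
By the identity above, the sum \(S'\) of any minimizer has the eigenvalue
\(1/2\). Thus \(n\max_i\norm{B_i-B_i'}\ge\norm{S-S'}\ge h\ge\sqrt\varepsilon\).
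\end{proof}

\end{document}
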